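# Mixed Integer Translations of Non-Ground Normal Programs Can Be Polynomially Shorter than the Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a function-free normal logic program with at most $k$ variables per rule and predicates of arity at most $r<k$. Over $N$ constants, its grounding can have on the order of $N^k$ rules. We translate every such program, with unrestricted recursion and negation, into a mixed integer program with $O(N^{k-\lceil k/r\rceil+1}\log^3N)$ constraints whose solutions give exactly the answer sets. Each constraint has at most three variables and coefficients $\pm1$. For binary predicates the exponent is $\lfloor k/2\rfloor+1$. A second construction, better for large $r$ and $k$, has exponent $k-k/(6\sqrt r+7)+r+o(1)$. We also show that clauses, 0-1 linear constraints, and ground normal programs cannot in general achieve any exponent below $k$, even for arity three, provided that upper bounds for MAX-3-SAT on $v$ variables have no nondeterministic circuits of size $2^{(1-\varepsilon)v}$. The saving comes from real variables of high precision. It concerns the size of the translation and the time to produce it, not the time to solve it.

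## Introduction

In answer set programming (ASP), a problem is usually described by a fixed program with variables, the *encoding*, and each instance is supplied as a set of facts. Standard systems instantiate the variables before they search for answer sets. A rule with $k$ variables has $N^k$ instances over $N$ constants, although there are only $O(N^r)$ atoms when the predicates have arity at most $r$. This gap is a main source of the *grounding bottleneck*.

Liu, Janhunen, and Niemelä (2012) proposed mixed integer programming (MIP) as a remedy. They translated ground programs into linearly many linear constraints, and they showed that certain problems have much smaller groundings once they are remodeled with numerical variables. That saving relies on the modeler and on arithmetic already present in the problem. Two questions remain. Can linear constraints reduce the grounding automatically, even for programs that contain no arithmetic? And do they offer a saving that a cleverer propositional translation could not also achieve?

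We answer the first question positively, and the second positively under a complexity hypothesis. Consider a fixed function-free normal encoding with at most $k$ variables per rule and arity at most $r<k$. Our results are as follows.

1. There is a translation into MIP with $O(N^{k-\lceil k/r\rceil+1}\log^3N)$ constraints. The exponent is always less than $k$. For $k=r+1$ the size is within a polylogarithmic factor of $N^r$, and for $r=2$ the exponent is roughly halved.
2. There is a translation with $N^{k-k/(6\sqrt r+7)+r+o(1)}$ constraints. For large $k$, the fraction of the exponent saved is thus of order at least $1/\sqrt r$, compared with $1/r$ in the first result.
3. Suppose that upper bounds for MAX-3-SAT cannot be certified by nondeterministic circuits exponentially smaller than exhaustive search. Then for every $k\ge4$ there is such an encoding of arity three for which no translation into clauses, 0-1 linear constraints, or ground normal programs has size $O(N^{k-\varepsilon})$.

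Both translations preserve answer sets and their costs, and they are computed in time nearly linear in the stated sizes. All coefficients are $\pm1$ and each constraint has at most three variables. The bounds therefore also hold for the length in bits, up to a logarithmic factor.

Rule decomposition (Bichler, Morak, and Woltran 2020) saves space by dropping a variable once it is no longer needed. Our translation drops variables that are still needed and later guesses their values again. The guesses determine the position, in the expansion of a real number, at which a rule instance is counted. All consistent guesses land on one digit, and no inconsistent guess does. Solutions therefore need exact arithmetic, and we make no claim about the performance of floating-point solvers.

After the preliminaries, we show how linear constraints count paths of a given length. We then reduce the counting of rule instances to this task by means of *schedules*, and we construct narrow schedules for arbitrary rules. The translation of programs and the comparison with Boolean languages follow. We close with related work and conclusions.

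## Preliminaries

### Encodings and Instances

An *atom* is a predicate symbol applied to variables and constants. A *literal* is an atom $a$ or its negation $\mathrm{not}\ a$, and a *conjunction* is a finite set of literals. A *rule* has the form

$$a\leftarrow b_1,\dots,b_m,\mathrm{not}\ c_1,\dots,\mathrm{not}\ c_n. \tag{1}$$

If the head $a$ is missing, the rule is an *integrity constraint*. An *encoding* $P$ is a finite set of rules together with a possibly empty statement

$$\text{minimize}\ [\varphi_1=\gamma_1,\dots,\varphi_n=\gamma_n], \tag{2}$$

where each $\varphi_i$ is a conjunction and each $\gamma_i$ is an integer. The *arity* of $P$ is the largest arity of its predicates.

An *instance* $I$ consists of a set $U$ of $N\ge2$ constants, including those of $P$, and a set $F\subseteq\mathrm{At}$ of facts. Here $\mathrm{At}$ is the set of ground atoms over $U$ and the predicates of $P$. We identify $U$ with $\{0,\dots,N-1\}$. Comparisons such as $X<Y$ can be treated as predicates given by facts. Throughout the paper, the encoding is fixed and the constants in asymptotic notation may depend on it.

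The *grounding* consists of $F$ and all instances of the rules over $U$. A model $M\subseteq\mathrm{At}$ of the grounding is an *answer set* if it is the least model of the reduct of the rules that have heads (Gelfond and Lifschitz 1988). We write $AS(P,I)$ for the set of answer sets. We only need the following characterization.

**Theorem 1** (Niemelä 2008). *A model $M$ of a ground normal program is an answer set iff there is a function $\mathrm{lr}:M\to\mathbb Z^+$ with the following property. Each $a\in M$ is the head of a rule whose body holds in $M$ and whose positive body atoms $b$ all satisfy $\mathrm{lr}(b)<\mathrm{lr}(a)$.*

Only the order of the ranks matters, so they can be taken to be at most $|M|$.

For a conjunction $\varphi$, let $\#_M(\varphi)$ be the number of substitutions of constants for its variables that make it true in $M$. The *cost* of $M$ under (2) is $\sum_i\gamma_i\,\#_M(\varphi_i)$. For a rule $R$, let $\mathrm{viol}(R)$ consist of the body of $R$ and the negation of its head, if it has one. Then

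$$M\text{ is a model iff }F\subseteq M\text{ and }\#_M(\mathrm{viol}(R))=0\text{ for every rule }R. \tag{3}$$

The *conjunctions of $P$* are the sets $\mathrm{viol}(R)$ and the $\varphi_i$ in (2).

### Elementary Systems

An *elementary system* is a finite set of linear equations and non-strict inequalities over binary and real variables. Each constraint has at most three variables, and all coefficients and right-hand sides lie in $\{-1,0,1\}$. The *size* of the system is its number of constraints. A system of size $S$ can be written in $O(S\log S)$ bits.

The following conditions can be expressed by elementary systems with fresh auxiliary variables.

- **Sums.** The equation $y=x_1+\dots+x_n$ takes $O(n+1)$ constraints, using partial sums.
- **Scaling.** The equation $y=2x$ is expressed by $x'=x$ and $y=x+x'$. Hence $y=2^Lx$ takes $O(L)$ constraints.
- **Digits.** The condition $y\in\{0,\dots,2^L-1\}$ takes $L$ binary variables and $O(L)$ constraints, by Horner's rule.
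- **Products** (Glover 1975). If $b$ is binary and $0\le x\le1$, then $y=b\cdot x$ is equivalent to
$$y\ge0,\qquad y\le b,\qquad y\le x,\qquad x+b-y\le1. \tag{4}$$
- **Circuits.** A Boolean circuit with $n$ gates takes $O(n)$ constraints, using (4) for conjunction and $x+y=1$ for negation.

We use these conditions as abbreviations below.

## Counting Paths with Linear Constraints

A *network* $G$ is a directed acyclic graph with a source $s$, which has no incoming edges, and a sink $t$. Each edge $e$ has a *length* $|e|\in\{0,1\}$ and a *switch* $b_e$, which is a binary variable or the constant 1. Different edges may share a switch. Given values for the switches, a path is *open* if all its switches equal 1. The length $|\pi|$ of a path $\pi$ is the sum of the lengths of its edges.

Let $m$ be the number of vertices plus the number of edges. Let $C\ge2$ bound the number of paths from $s$ to any one vertex, and let $\beta$ be the least power of two greater than $C$. The system $\tau(G)$ consists of the following constraints.

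1. Introduce a real variable $f_v$ for each vertex $v$, and include
$$\beta f_s=1. \tag{5}$$

2. For each edge $e$ leaving a vertex $u$, introduce real variables $g_e,h_e$ and include
$$g_e=b_e\cdot f_u,\qquad \beta^{|e|}h_e=g_e. \tag{6}$$
An open edge of length one thus shifts the value at its tail by one digit in base $\beta$.

3. For each vertex $v\ne s$, include
$$f_v=\sum_{e\text{ entering }v}h_e. \tag{7}$$

4. With real variables $y_0,\dots,y_{m+1}$, include $y_0=f_t$ and $y_{m+1}=0$, and for $0\le i\le m$ include
$$c_i\in\{0,\dots,\beta-1\},\qquad \beta y_i=c_i+y_{i+1}. \tag{8}$$

Every $f_v$ may have up to $m+1$ digits, but only $f_t$ is ever split into digits. This is where the saving arises.

**Example 1.** Consider the constraint $\leftarrow e(X,Y),e(Y,Z),e(Z,X)$, which has $N^3$ instances. Take four copies of $U$. Join each $x$ in one copy to each $y$ in the next by an edge of length 0 with switch $e(x,y)$. Add two chains of edges of length 1,

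$$s=s_0\to s_1\to\dots\to s_N,\qquad t_{N-1}\to\dots\to t_0=t.$$

Finally, add edges of length 0 from $s_{N-x}$ to $x$ in the first copy, and from $x'$ in the last copy to $t_{x'}$. All added edges have switch 1.

The path through $x,y,z,x'$ has length $N-x+x'$, which equals $N$ iff $x=x'$. By the theorem below, $c_N$ is the number of violated instances. The system $\tau(G)$ together with $c_N=0$ therefore expresses the constraint in size $O(N^2\log N)$.

If only $n$ atoms $e(x,y)$ can be true, we omit the other edges and the unused constants, and the size becomes $O(n\log n)$. The same bound holds for cycles of any fixed length $\ell$, where the number of relevant instances can be of order $n^{\ell/2}$. □

**Theorem 2.** *The system $\tau(G)$ has size $O(m\log C)$. Moreover, for every assignment of values to the switches:*

*(i) the assignment extends to a solution of $\tau(G)$;*

*(ii) in every such solution, $c_i$ is the number of open paths of length $i$ from $s$ to $t$.*

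*Proof.* There are $O(m)$ scalings and digit conditions, each of size $O(\log\beta)$. The sums and products have total size $O(m)$.

Fix the switches. We show by induction along a topological order that (5)–(7) hold exactly when

$$f_v=\sum_{\pi\text{ open from }s\text{ to }v}\beta^{-1-|\pi|} \tag{9}$$

for all $v$, with $g_e$ and $h_e$ given by (6). For $v=s$ this is (5). If (9) holds at $u$, then $0\le f_u\le C/\beta<1$. Hence (4) does express the product in (6) for each edge leaving $u$. Equation (7) then groups the open paths to $v$ by their last edge, which gives (9) at $v$.

Let $n_i$ be the number of open paths of length $i$ from $s$ to $t$. By (9), $f_t=\sum_{i=0}^m n_i\beta^{-1-i}$, and $0\le n_i<\beta$. The constraints of item 4 say exactly that $f_t=\sum_{i=0}^mc_i\beta^{-1-i}$ with integers $0\le c_i<\beta$. Finite expansions in base $\beta$ are unique, so this holds iff $c_i=n_i$ for all $i$. □

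## Translating Conjunctions

In Example 1, the value of $X$ is recorded in the length of the path, dropped, guessed again, and recorded a second time. We now allow this to happen to many variables and many times.

**Definition 1.** Let $\varphi$ be a conjunction. A *schedule* for $\varphi$ consists of an ordering $X_1,\dots,X_k$ of its variables and a sequence $B_0,\dots,B_\ell$ of sets of variables, called *bags*, with $\ell\ge1$ and $B_0=B_\ell=\emptyset$. Each bag arises from its predecessor by a step of one of four kinds:

- *enter $X$* adds one absent variable $X$;
- *leave $X$* removes one present variable $X$;
- *load $j$* adds $X_1,\dots,X_j$, all of which must be absent;
- *store $j$* removes $X_1,\dots,X_j$, all of which must be present.

Here $0\le j\le k$. The steps load $j$ and store $j$ are said to *record* $X_1,\dots,X_j$. A *visit* of a variable is a maximal run of consecutive bags containing it. We require:

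- **(S1)** The variables of each literal of $\varphi$ lie together in some bag.
- **(S2)** If a variable has more than one visit, then each of its visits begins with a load or ends with a store.

The *width* of the schedule is the size of its largest bag.

Without loads and stores, a schedule is a path decomposition. Loads and stores act only on initial segments of the ordering, and this restriction will keep their cost low.

**Example 2.** Let $\varphi=\{e(X_i,X_j)\mid1\le i<j\le5\}$. Every tree decomposition of $\varphi$ has a bag with all five variables. However, writing only indices, the sequence

$$\emptyset,\ 123,\ 23,\ 234,\ 34,\ 345,\ 45,\ 451,\ 51,\ 512,\ 12,\ \emptyset$$

is a schedule of width three. Its first step is load 3 and its last step is store 2. □

To test many records of a variable for equality with a single sum, we use the construction of Behrend (1946).

**Lemma 1.** *Fix $\mu\ge2$. There are an integer $D$ with $N\le D\le N\cdot2^{O(\sqrt{\log N})}$ and a map $\iota:U\to\{0,\dots,D-1\}$ such that, for $1\le n<\mu$,*

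$$\iota(a_1)+\dots+\iota(a_n)=n\,\iota(a_0)\quad\text{implies}\quad a_0=a_1=\dots=a_n.$$

*If $\mu=2$, one can take $D=N$.*

*Proof.* For $\mu=2$, take the identity. Otherwise let $d=\lceil\sqrt{\log_2N}\rceil$ and $q=\lceil N^{1/d}\rceil$. Let $\vec a=(a^{(0)},\dots,a^{(d-1)})$ be the digit vector of $a$ in base $q$, and put

$$\iota(a)=\sum_{i<d}a^{(i)}(\mu q)^i+\|\vec a\|^2(\mu q)^d,\qquad D=dq^2(\mu q)^d.$$

The bound on $D$ follows from $q\le2N^{1/d}$. Adding fewer than $\mu$ values of $\iota$ causes no carry in the lowest $d$ digits in base $\mu q$. The equation in the lemma therefore gives $\sum_{j=1}^n\vec a_j=n\vec a_0$ and $\sum_{j=1}^n\|\vec a_j\|^2=n\|\vec a_0\|^2$. Together these imply $\sum_{j=1}^n\|\vec a_j-\vec a_0\|^2=0$. □

Fix a schedule for $\varphi$. Let $\mu_i$ be the number of steps that record $X_i$, and let $\mu=\max\{2,\mu_1,\dots,\mu_k\}$. Take $\iota$ and $D$ from Lemma 1, and put $K=2\mu D$. We regard each ground atom as a binary variable. The translation $\tau(\varphi)$ is built as follows.

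1. For $0\le p\le\ell$, create a layer of vertices, one for each map $B_p\to U$. The first and last layers consist of single vertices $s$ and $t$.

2. For the step from $B_{p-1}$ to $B_p$, let $B$ be the larger of the two bags. For each map $\sigma:B\to U$, create an edge from the restriction of $\sigma$ in layer $p-1$ to its restriction in layer $p$.

3. Using (S1), allot each literal to one step whose larger bag contains its variables. The switch of the edge for $\sigma$ is the conjunction of the literals allotted to its step, instantiated by $\sigma$. It is computed from the atoms by a circuit of constant size.

4. Edges of enter and leave steps have length 0. In a step load $j$ or store $j$, the edge for $\sigma$ has length $\sum_{i\le j}d_iK^{i-1}$, where
$$d_i=\begin{cases}(\mu_i-1)\bigl(D-\iota(\sigma(X_i))\bigr)&\text{if this is the first record of }X_i,\\ \iota(\sigma(X_i))&\text{otherwise.}\end{cases} \tag{10}$$
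This length is less than $K^j$.

5. Reduce all lengths to 0 or 1 with shared chains, whose edges have length 1 and switch 1.
   - For each vertex $u$ of the layer before a step load $j$, add a chain $u=u_0\to\dots\to u_{K^j}$. An edge of that step that left $u$ with length $n$ now leaves $u_n$ with length 0.
   - For each vertex $v$ of the layer after a step store $j$, add a chain $v_{K^j}\to\dots\to v_0=v$. An edge of that step that entered $v$ with length $n$ now enters $v_n$ with length 0.

6. Let $G$ be the resulting network. The system $\tau(\varphi)$ consists of $\tau(G)$ and the circuits of item 3. Its *count variable* $c_\varphi$ is the digit $c_\Lambda$, where
$$\Lambda=\sum_{i:\ \mu_i\ge1}(\mu_i-1)\,D\,K^{i-1}. \tag{11}$$

**Theorem 3.** *Let $\varphi$ be a fixed conjunction with a schedule of width $w$.*

*(i) For each $M\subseteq\mathrm{At}$, the corresponding assignment to the atoms extends to a solution of $\tau(\varphi)$. In every such solution, $c_\varphi=\#_M(\varphi)$.*

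*(ii) The size of $\tau(\varphi)$ is at most $N^{w+o(1)}$. It is $O(N^w\log N)$ if no variable is recorded more than twice.*

*Proof.* (i) Item 5 preserves the paths from $s$ to $t$, together with their lengths and switches. We may therefore argue in the layered graph.

A path from $s$ to $t$ amounts to a choice of one constant for each visit of each variable. Call the path *consistent* if all visits of the same variable receive the same constant. Every variable has a visit by (S1), so consistent paths correspond bijectively to substitutions. A consistent path is open iff its substitution makes $\varphi$ true in $M$. By Theorem 2, it remains to show that a path is consistent iff its length is $\Lambda$.

For a variable with $\mu_i\ge1$, let $a_0,\dots,a_{\mu_i-1}$ be its recorded values along the path. By (10), the length of the path is $\sum_{i:\,\mu_i\ge1}\delta_iK^{i-1}$, where

$$\delta_i=(\mu_i-1)D-(\mu_i-1)\,\iota(a_0)+\sum_{n=1}^{\mu_i-1}\iota(a_n).$$

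We have $0\le\delta_i<K$. Hence the length is $\Lambda$ iff $\delta_i=(\mu_i-1)D$ for all these $i$. By Lemma 1, this holds iff all records of each variable agree. A consistent path has this property. Conversely, by (S2) every visit of a variable with several visits is recorded, so the property implies consistency.

(ii) The layers contain $O(N^w)$ vertices and edges. In a step load $j$ or store $j$, the smaller bag has at most $w-j$ variables. Item 5 therefore adds at most $N^{w-j}$ chains for this step, each with $K^j=O(D^j)$ edges. Thus $G$ has $O(D^w)$ vertices and edges.

At most $N^{w\ell}$ paths lead from $s$ to a layer vertex. A chain vertex is reached by no more paths than the layer vertex to which its chain is attached. So we can take $\log C=O(\log N)$, and Theorem 2 gives size $O(D^w\log N)$. Both bounds now follow from Lemma 1. □

## Narrow Schedules

We give two schedules that apply to every conjunction of bounded arity. The first moves a window once around a circle, as in Example 2. The covering argument comes from the reduction of hypercliques to cycles by Lincoln, Vassilevska Williams, and Williams (2018).

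**Theorem 4.** *Let $\varphi$ have $k\ge1$ variables and at most $r\ge1$ variables per literal. Then $\varphi$ has a schedule of width $k-\lceil k/r\rceil+1$ that records no variable more than twice.*

*Proof.* Put $w=k-\lceil k/r\rceil+1$. If $k\le r$, then $w=k$, and all variables can enter and then leave. Otherwise $1\le w<k$. Read indices modulo $k$. Start with load $w$. For $i=1,\dots,k$, perform leave $X_i$ and then enter $X_{i+w}$. Finish with store $w$.

A variable $X_i$ with $i>w$ has one visit. A variable with $i\le w$ has two visits: the first begins with the load and the second ends with the store. Thus (S2) holds.

Every set of $w$ cyclically consecutive variables is a bag. Suppose a literal has $n$ variables, where $1\le n\le r$. They divide the other $k-n$ variables into $n$ cyclic runs. One of these runs has length at least $\lceil k/n\rceil-1\ge k-w$. The variables of the literal therefore lie in a bag, which proves (S1). □

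The second schedule nests its loads and stores in the pattern of a binary counter. With $h+1$ groups of variables serving as the counter, it can omit $2^h$ freely chosen sets of further variables, one set after another.

**Theorem 5.** *Let $\varphi$ have $k$ variables and at most $r\ge1$ variables per literal. Then $\varphi$ has a schedule of width at most*

$$k-\frac{k}{6\sqrt r+7}+r.$$

*Proof.* Put

$$h=\lceil3\sqrt r\rceil+2,\qquad c=\left\lfloor\frac{k}{(2h+1)r}\right\rfloor,\qquad g=rc.$$

Since $2h+1\le6\sqrt r+7$, we have $g\ge k/(6\sqrt r+7)-r$. It suffices to achieve width at most $k-g$. This is trivial if $c=0$, so assume $c\ge1$.

Partition the set $V$ of variables into $Q,A_0,\dots,A_h$, and order the variables accordingly, with $Q$ first. The set $Q$ consists of $hr$ *cells* of $c$ variables each. Each of $A_0,\dots,A_{h-1}$ has $g$ variables, and $A_h$ has the remaining $k-2hg\ge g$ variables.

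*Choosing the sets to omit.* We claim that there are sets $G_1,\dots,G_{2^h}\subseteq Q$, each a union of $r$ cells, such that every union of $r$ cells is disjoint from some $G_p$.

Choose the $G_p$ independently and uniformly at random. A given $G_p$ avoids $r$ given cells with probability

$$\eta=\prod_{i=0}^{r-1}\Bigl(1-\frac r{hr-i}\Bigr)\ge\Bigl(1-\frac1{h-1}\Bigr)^r\ge e^{-r/(h-2)}.$$

There are at most $e^{hr}$ sets of cells, so the choice fails with probability at most $\exp(hr-2^h\eta)$. With $x=\sqrt r\ge1$, we have $hr\le6x^3$ and

$$2^h\eta\ge4\cdot8^xe^{-x/3}\ge4\cdot5^x.$$

Moreover, $x^35^{-x}\le(3/(e\ln5))^3<1/3$. Hence $hr<2^h\eta$, the failure probability is less than one, and the claim follows.

*The schedule.* Write

$$\mathrm{Low}_i=Q\cup A_0\cup\dots\cup A_{i-1},\qquad \mathrm{Up}_i=A_{i+1}\cup\dots\cup A_h.$$

Each $\mathrm{Low}_i$ is an initial segment of the ordering. For $1\le p\le2^h$, let $\lambda(p)$ be the exponent of the largest power of two dividing $p$, and put $\lambda(0)=h$.

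The schedule has rounds $p=1,\dots,2^h$. Let $i=\lambda(p-1)$ and $i'=\lambda(p)$. Round $p$ starts from the bag $\mathrm{Up}_i$ and proceeds as follows.

1. Load $\mathrm{Low}_i$. The bag is now $V\setminus A_i$.
2. Let the variables of $G_p$ leave, and then let those of $A_i$ enter. The bag is now $V\setminus G_p$.
3. Let the variables of $A_{i'}$ leave, and then let those of $G_p$ enter. The bag is now $V\setminus A_{i'}$.
4. Store $\mathrm{Low}_{i'}$. The bag is now $\mathrm{Up}_{i'}$.

Since $\mathrm{Up}_h=\emptyset$, the first and last bags are empty. Every bag of round $p$ omits one of the sets $A_i$, $G_p$, $A_{i'}$ entirely, so the width is at most $k-g$.

*Condition (S1).* The variables of a literal meet at most $r$ cells. By the claim, they lie in one of the bags $V\setminus G_p$.

*Condition (S2).* Only visits that begin with an enter step need attention.

- A variable of $Q$ that enters in part 3 of a round is stored in part 4 of that round.
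- The variables of $A_h$ are never loaded and enter only in round 1. They have a single visit.
- Suppose that $A_i$ with $i<h$ enters in round $p$. Then $p-1$ is an odd multiple of $2^i$. The variables of $A_i$ stay until the first round $p'\ge p$ with $\lambda(p')\ge i$. This round is $p'=p-1+2^i$, which is a multiple of $2^{i+1}$. Hence $\lambda(p')>i$ and $A_i\subseteq\mathrm{Low}_{\lambda(p')}$, so the visit ends with a store. □

Schedules depend only on the encoding. The random choice above thus plays no part in translating an instance.

## Translating Normal Programs

By (3), counting suffices to recognize models. To recognize answer sets, we also need a level ranking. This requires only one supporting rule instance for each atom, so it can be checked in size close to the number of atoms.

Let $P$ have arity at most $r\ge1$, and fix a schedule for each of its conjunctions. The translation $\tau(P,I)$ is defined as follows. Its parts use disjoint sets of auxiliary variables.

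1. Introduce a binary variable $a$ for each $a\in\mathrm{At}$, and include $a=1$ for each $a\in F$.

2. For each rule $R$, include $\tau(\mathrm{viol}(R))$ and
$$c_{\mathrm{viol}(R)}=0. \tag{12}$$

3. For each $\varphi_i$ in (2), include $\tau(\varphi_i)$. Introduce a real variable $z$, the objective to be minimized, and include
$$z=\sum_i\gamma_i\,c_{\varphi_i}. \tag{13}$$
The weights are fixed, so this takes a constant number of elementary constraints.

4. Introduce binary variables that encode the following data.
   - For each atom $a$, a rank $\rho_a$ of $\lceil\log_2(|\mathrm{At}|+1)\rceil$ bits.
   - For each atom $a$ and each rule $R$ with a head, a substitution $\theta_{a,R}$, with $\lceil\log_2N\rceil$ bits per variable.
   - For each such $a$ and $R$ and each body literal $l$ of $R$, a claimed truth value $v_{a,R,l}$ and a claimed rank $\rho_{a,R,l}$. These refer to the atom $b(a,R,l)$ obtained by applying $\theta_{a,R}$ to the atom of $l$.

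5. Include a circuit, required to accept, that checks two conditions. First, all substitutions take values in $U$. Second, for each true atom $a\notin F$ there is a rule $R$ such that:
   - $\theta_{a,R}$ maps the head of $R$ to $a$;
   - $v_{a,R,l}=1$ and $\rho_{a,R,l}<\rho_a$ for each positive body literal $l$;
   - $v_{a,R,l}=0$ for each negative body literal $l$.

6. Include a circuit, required to accept, that checks the claims. It forms the entries
$$(\text{name of }a,\ a,\ \rho_a)\qquad\text{and}\qquad(\text{name of }b(a,R,l),\ v_{a,R,l},\ \rho_{a,R,l})$$
for all $a$, $R$, and $l$. It sorts them with the network of Batcher (1968) and tests that neighboring entries with the same name are identical.

For a solution $\nu$, let $M^\nu=\{a\in\mathrm{At}\mid\nu(a)=1\}$.

**Theorem 6.** *Let $P$ be an encoding and $I$ an instance.*

*(i) For every solution $\nu$ of $\tau(P,I)$, the set $M^\nu$ belongs to $AS(P,I)$ and has cost $\nu(z)$.*

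*(ii) Every $M\in AS(P,I)$ equals $M^\nu$ for some solution $\nu$ of $\tau(P,I)$.*

*Proof.* (i) By item 1, equation (12), Theorem 3, and (3), the set $M^\nu$ is a model. Its cost is $\nu(z)$ by (13) and Theorem 3.

After sorting, the entries with a given name are consecutive, and one of them carries the actual value and rank of that atom. Item 6 thus forces all claims to be correct. By item 5, each $a\in M^\nu\setminus F$ heads a rule instance whose body is true and whose positive body atoms have smaller rank. Atoms of $F$ are supported by facts. Theorem 1 applies with $\mathrm{lr}(a)=\rho_a+1$.

(ii) Assign the atoms according to $M$. Items 1–3 can be satisfied by Theorem 3 and (3). Take a level ranking with values at most $|M|$, and give false atoms rank 0. For each $a\in M\setminus F$, choose a supporting rule instance as in Theorem 1 and set the corresponding $\theta_{a,R}$ accordingly. Choose all other substitutions arbitrarily in $U$, and make all claims truthfully. Then both circuits accept. □

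We can now state the main result.

**Theorem 7.** *Let $P$ be a fixed function-free normal encoding of arity at most $r$ whose conjunctions have at most $k$ variables, where $k>r\ge1$. For either of the following bounds, schedules can be chosen so that, for every instance $I$ with $N$ constants, $\tau(P,I)$ is an elementary system of size at most*

$$\text{(i)}\quad O\bigl(N^{\,k-\lceil k/r\rceil+1}\log^3N\bigr),\qquad\qquad\text{(ii)}\quad N^{\,k-k/(6\sqrt r+7)+r+o(1)}.$$

*The system can be computed in time within a polylogarithmic factor of the bound.*

*Proof.* There are $O(N^r)$ atoms. The circuit of item 5 has $O(N^r\log N)$ gates. Item 6 sorts $O(N^r)$ entries of $O(\log N)$ bits each. This takes $O(N^r\log^2N)$ comparators and hence $O(N^r\log^3N)$ gates.

For items 2 and 3, apply Theorem 3 with the schedules of Theorem 4 for (i) and those of Theorem 5 for (ii). Both width bounds are nondecreasing in $k$, so they cover conjunctions with fewer variables. Both are at least $r$, so the stated sizes absorb the circuits.

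Every part of the system is generated by listing vertices, edges, or gates and doing arithmetic on $O(\log N)$-bit numbers. The long numbers occur only in solutions and are never computed by the translation. □

Table 1 lists some values of the exponent in (i). The first column includes the transitivity rule $t(X,Z)\leftarrow t(X,Y),t(Y,Z)$.

| Arity $r$ | 2 | 2 | 2 | 3 | 3 | 3 |
|---|---|---|---|---|---|---|
| Full grounding | $N^3$ | $N^5$ | $N^9$ | $N^4$ | $N^7$ | $N^{10}$ |
| $\tau(P,I)$ | $N^2$ | $N^3$ | $N^5$ | $N^3$ | $N^5$ | $N^7$ |

*Table 1: Sizes up to polylogarithmic factors.*

## Comparison with Boolean Languages

Theorem 7 leaves open whether real variables are needed for the saving. A *Boolean representation* of a family of sets of atoms is a set of clauses, a system of linear constraints with integer coefficients over binary variables, or a ground normal program. Its models, solutions, or answer sets, restricted to the original atoms, must be exactly the members of the family. Auxiliary atoms are allowed, and length is measured in bits.

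For $k>r\ge2$, let $H_{k,r}$ be the following encoding. For each $r$-element set $T\subseteq\{1,\dots,k\}$, write $X_T$ for the tuple of variables with indices in $T$, and include

$$e_T(X_T)\leftarrow\mathrm{not}\ \bar e_T(X_T).\qquad\qquad\bar e_T(X_T)\leftarrow\mathrm{not}\ e_T(X_T).$$

Add one integrity constraint whose body consists of all the atoms $e_T(X_T)$. Let $I_N$ be the instance with $N$ constants and no facts. The answer sets correspond to the families of relations $E_T\subseteq U^r$ that have no *clique*, that is, no $u\in U^k$ with $u_T\in E_T$ for all $T$.

Let $\mathrm{UB}_r$ be the following problem: given a set of clauses of at most $r$ literals over $v$ variables and a number $n$, accept iff no assignment satisfies at least $n$ of the clauses. A *nondeterministic circuit* accepts an input iff some setting of its additional inputs makes it output 1. The next proof uses the splitting of MAX-SAT by Williams (2005), in the hypergraph form of Lincoln, Vassilevska Williams, and Williams (2018).

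**Theorem 8.** *Let $\alpha\ge r$. If $AS(H_{k,r},I_N)$ has Boolean representations of length $O(N^\alpha)$, then $\mathrm{UB}_r$ has nondeterministic circuits of size $2^{\alpha v/k}v^{O(1)}$. If the representations can be computed in time $O(N^\alpha)$, then $\mathrm{UB}_r$ can be solved in nondeterministic time $2^{\alpha v/k}v^{O(1)}$.*

*Proof.* A Boolean representation of length $S$ yields a nondeterministic circuit of size $S\log^{O(1)}S$ that tests membership in the represented family. The circuit guesses the auxiliary atoms and evaluates the clauses, constraints, or rules. For linear constraints it uses balanced trees of adders. For a normal program it also guesses binary ranks and checks the condition of Theorem 1.

Split the $v$ variables into $k$ groups of size at most $\lceil v/k\rceil$, and let $N=2^{\lceil v/k\rceil}$. A constant then encodes an assignment to a group, with surplus bits ignored. Allot each possible clause to an $r$-element set $T$ of groups that covers its variables.

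For each vector $(n_T)$ of nonnegative integers with sum $n$, let $E_T$ consist of the tuples that satisfy at least $n_T$ of the input clauses allotted to $T$. Some assignment satisfies at least $n$ clauses iff, for some vector, these relations have a clique. Hence the input is to be accepted iff every vector gives an answer set.

There are $v^{O(1)}$ possible clauses, and we may assume that $n$ does not exceed this number. Since $k$ and $r$ are fixed, there are $v^{O(1)}$ vectors. For each vector, computing the relations takes $N^rv^{O(1)}$ gates and the membership test takes $N^\alpha v^{O(1)}$ gates. Finally, $N^\alpha=O(2^{\alpha v/k})$. The same steps give the algorithm in the uniform case. □

**Hypothesis 1.** There is no $\varepsilon>0$ for which $\mathrm{UB}_3$ has nondeterministic circuits of size $O(2^{(1-\varepsilon)v})$.

This hypothesis is unproved. It is the analogue for MAX-3-SAT of the non-uniform nondeterministic strong exponential time hypothesis of Carmosino et al. (2016). Its uniform version is used by Chukhin et al. (2024).

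**Corollary 1.** *Assume Hypothesis 1, and let $\varepsilon>0$.*

*(i) For every $k\ge4$, the families $AS(H_{k,3},I_N)$ have no Boolean representations of length $O(N^{k-\varepsilon})$.*

*(ii) The feasible assignments to the binary variables of an elementary system of size $S$ do not in general have a Boolean representation of length $O(S^{3/2-\varepsilon})$.*

*Proof.* We may assume $\varepsilon<1$. For (i), apply Theorem 8 with $\alpha=k-\varepsilon$. For (ii), Theorem 7 gives systems for $H_{k,3}$ of size $O(N^{2k/3+1}\log^3N)$. When $k$ is large, $(2k/3+1)(3/2-\varepsilon)<k-1$, so such representations would contradict (i). □

By the second part of Theorem 8, the uniform version of the hypothesis rules out the same bounds for the running time of a translation.

The bound of Theorem 7(ii) gives a further comparison. If Boolean representations matched it for all $k$, then Theorem 8 would certify the unsatisfiability of $r$-CNF formulas with circuits of size $2^{(1-\Omega(1/\sqrt r))v}$. The best algorithms known to us, such as that of Paturi et al. (2005), save only a fraction $O(1/r)$ of the exponent.

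The advantage of elementary systems is at most quadratic.

**Theorem 9.** *The feasible assignments to the binary variables of an elementary system of size $S$ can be represented by $O(S^2)$ clauses of bounded length.*

*Proof.* Fix the binary variables. Each remaining constraint has at most three coefficients $\pm1$ and an integer right-hand side of absolute value at most 4.

If the resulting polyhedron is nonempty, take a minimal face. It is the solution set of at most $S$ linearly independent constraints taken as equations. Choose a nonsingular square submatrix that uses all these rows, and set the other variables to zero. By Cramer's rule and Hadamard's inequality, this gives a solution with a common denominator $\Delta\le5^S$ and numerators of absolute value at most $5^S$.

A circuit can guess $\Delta\ge1$ and the numerators. It checks each constraint, multiplied by $\Delta$, with $O(S)$ gates. The usual gate-by-gate encoding then gives $O(S^2)$ clauses. □

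Under Hypothesis 1, the best exponent that elementary systems can achieve for $H_{k,3}$ therefore lies between $k/2$ and $2k/3+1$. The proof also explains why high precision is needed. If numerators and a common denominator of $N^{o(1)}$ bits always sufficed, the same circuit would give a Boolean representation of almost the same size, contrary to Corollary 1.

## Related Work

Ground programs have been translated into clauses (Janhunen 2004), difference logic (Niemelä 2008), MIP (Liu, Janhunen, and Niemelä 2012), and pseudo-Boolean constraints (De Wulf and Bogaerts 2020). These translations inherit the size of the grounding. First-order approaches to MIP (Gordon, Hong, and Dudík 2009; Cussens 2018) keep the quantified constraints and handle them during solving. Our translation instead outputs one ordinary mixed integer program. Kratsch (2013) shows that large coefficients can pack much information into few variables and constraints. We use no large coefficients, so our bounds also apply to the total length.

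Rule decomposition (Bichler, Morak, and Woltran 2020) lowers the exponent to the treewidth of a rule plus one, and it can be applied before our translation. It gives no saving when every two variables share a literal, as in $H_{k,r}$. Body-decoupled grounding (Besin, Hecher, and Woltran 2022) makes the exponent depend on the arity alone. Its target language, however, is disjunctive ASP, which is complete for the second level of the polynomial hierarchy, whereas MIP feasibility is in NP. That method also guesses a supporting instance for each atom.

For binary predicates, fast matrix multiplication gives Boolean circuits that count rule instances in size $N^{\omega k/3+o(1)}$, where $\omega$ is the matrix multiplication exponent and $k$ is divisible by three (Nešetřil and Poljak 1985). Even if $\omega=2$, this exponent is $2k/3$, which exceeds our $\lfloor k/2\rfloor+1$ for $k\ge7$. For arity three we know of no general Boolean construction with exponent below $k$.

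Several ingredients of our construction come from algorithms and complexity theory.

- Storing a polynomial in the digits of a number is Kronecker substitution. Korec and Wiedermann (2014) use long numbers to verify matrix products deterministically on a unit-cost machine.
- The two chains of Example 1 follow the reduction of triangle detection to word lengths of automata by Potechin and Shallit (2020).
- The window of Theorem 4 is due to Lincoln, Vassilevska Williams, and Williams (2018), who use it to prove conditional lower bounds.
- Abboud et al. (2019) use Behrend's sets to enforce consistency among copies of a variable in subset sum instances.
- Checking table lookups by sorting is standard (Gurevich and Shelah 1989).

Williams (2016) certifies counts in about the square root of the exhaustive time, but with a randomized verifier, which a translation does not have.

To our knowledge, the new elements are the use of path counting with unit coefficients as a translation method, schedules with repeated loads and stores, the width bound of Theorem 5, and the resulting size bounds and conditional separation.

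## Conclusion

For every fixed function-free normal encoding whose largest number of variables per rule exceeds its arity, there is a MIP translation that is polynomially shorter than the full grounding. No remodeling and no large coefficients are needed, and for binary predicates the exponent is roughly halved. Under Hypothesis 1, propositional languages cannot in general match this saving. Real variables then add succinctness even to purely combinatorial programs.

We do not know whether a fraction of the exponent that is independent of the arity can be saved. For elementary systems, Theorem 9 and Hypothesis 1 limit such a fraction to one half. It also remains to treat recursive non-ground aggregates, and to find out whether exact MIP solvers can profit from these translations.

## References

Abboud, A.; Bringmann, K.; Hermelin, D.; and Shabtay, D. 2019. SETH-based lower bounds for subset sum and bicriteria path. In *Proc. SODA'19*.

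Batcher, K. E. 1968. Sorting networks and their applications. In *Proc. AFIPS Spring Joint Computer Conference*.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32(12):331–332.

Besin, V.; Hecher, M.; and Woltran, S. 2022. Body-decoupled grounding via solving: A novel approach on the ASP bottleneck. In *Proc. IJCAI'22*.

Bichler, M.; Morak, M.; and Woltran, S. 2020. lpopt: A rule optimization tool for answer set programming. *Fundam. Inform.* 177(3-4).

Carmosino, M. L.; Gao, J.; Impagliazzo, R.; Mihajlin, I.; Paturi, R.; and Schneider, S. 2016. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *Proc. ITCS'16*.

Chukhin, N.; Kulikov, A. S.; Mihajlin, I.; and Smirnova, A. 2024. Conditional complexity hardness: Monotone circuit size, matrix rigidity, and tensor rank. Preprint.

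Cussens, J. 2018. Finding minimal cost Herbrand models with branch-cut-and-price. arXiv:1808.04758.

De Wulf, W., and Bogaerts, B. 2020. LP2PB: Translating answer set programs into pseudo-Boolean theories. arXiv:2009.10248.

Gelfond, M., and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP'88*, 1070–1080.

Glover, F. 1975. Improved linear integer programming formulations of nonlinear integer problems. *Management Science* 22(4):455–460.

Gordon, G.; Hong, S.; and Dudík, M. 2009. First-order mixed integer linear programming. In *Proc. UAI'09*, 213–222.

Gurevich, Y., and Shelah, S. 1989. Nearly linear time. In *Logic at Botik '89*, volume 363 of *LNCS*.

Janhunen, T. 2004. Representing normal programs with clauses. In *Proc. ECAI'04*, 358–362.

Korec, I., and Wiedermann, J. 2014. Deterministic verification of integer matrix multiplication in quadratic time. In *Proc. SOFSEM'14*.

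Kratsch, S. 2013. On polynomial kernels for integer linear programs: Covering, packing and feasibility. arXiv:1302.3496.

Lincoln, A.; Vassilevska Williams, V.; and Williams, R. 2018. Tight hardness for shortest cycles and paths in sparse graphs. In *Proc. SODA'18*.

Liu, G.; Janhunen, T.; and Niemelä, I. 2012. Answer set programming via mixed integer programming. In *Proc. KR'12*.

Nešetřil, J., and Poljak, S. 1985. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolinae* 26(2):415–419.

Niemelä, I. 2008. Stable models and difference logic. *Annals of Math. and AI* 53(1-4):313–329.

Paturi, R.; Pudlák, P.; Saks, M. E.; and Zane, F. 2005. An improved exponential-time algorithm for k-SAT. *J. ACM* 52(3):337–364.

Potechin, A., and Shallit, J. 2020. Lengths of words accepted by nondeterministic finite automata. *Inf. Process. Lett.* 162.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *TCS* 348(2-3):357–365.

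Williams, R. 2016. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. In *Proc. CCC'16*.
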